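\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Rd}{{\mathbb{R}^d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\norm}[1]{\Vert #1 \Vert}
\newcommand{\ren}{\mathrm{R}_\beta}
\newcommand{\risk}{\widehat{\mathcal{R}}}
\newcommand{\sens}{\mathcal{S}_g}
\newcommand{\gen}{\mathcal{L}}
\newcommand{\cb}{\mathcal{C}_b^2}
\newcommand{\Var}{\mathrm{Var}}

\title{R\'enyi Differential Privacy for Heavy-Tailed SDEs\\ via a Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
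Gradient dynamics perturbed by $\alpha$-stable noise are a standard model of heavy-tailed learning algorithms. \citet{dupuis2025} established R\'enyi differential privacy (RDP) bounds for these dynamics, which are uniform in time under a fractional Poincar\'e inequality. Their proof computes the time derivative of the R\'enyi divergence and then integrates a nonlinear differential inequality. We show that both steps can be avoided. It is enough to examine a time at which the divergence is largest, and there to evaluate the generator at the maximum of one explicit function. This gives short proofs of the multifractal and the pure-jump theorems, with the same or better constants. The argument also reduces the dependence of the time-uniform multifractal bound on the R\'enyi order from quadratic to linear.
\end{abstract}

\section{Introduction}

\paragraph{Setup.}
For a loss $\ell$ and a dataset $S=(z_1,\dots,z_n)$, let $\risk_S(w):=n^{-1}\sum_{i}\ell(w,z_i)$ be the empirical risk at $w\in\Rd$. We study the algorithm that releases, at a single time, the solution of the stochastic differential equation (SDE)
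\begin{equation}\label{eq:sde}
\der W_t=-\nabla\risk_S(W_t)\,\der t+\sigma_\alpha\,\der L^\alpha_t+\sigma_2\sqrt2\,\der B_t .
\end{equation}
Here $L^\alpha$ is a rotationally invariant $\alpha$-stable process with $\alpha\in(1,2)$, and $B$ is an independent Brownian motion. The noise is called \emph{multifractal} if $\sigma_2>0$ and \emph{pure-jump} if $\sigma_2=0$. The privacy question is how far the law of $W_t$ moves, in R\'enyi divergence, when one data point is replaced.

\paragraph{Related works.}
For Gaussian noise, \citet{chourasia2021} answered this question by differentiating the divergence in time and applying a logarithmic Sobolev inequality. \citet{vempala2019} had studied such \emph{R\'enyi flows} in sampling, including under a Poincar\'e inequality. Related dissipation estimates for jump processes appear in \citet{hilder2020}, \citet{dupuis2024} and \citet{he2024}. For stable noise, \citet{simsekli2024} obtained privacy bounds in total variation.

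The closest work is that of \citet[Sections 3.3 and 3.4]{dupuis2025}, whose two main theorems we reprove. We know of no other proof of them. These authors derive an exact formula for the R\'enyi flow, with diffusive, non-local and drift contributions. They compare the resulting Bregman integral with a Dirichlet form, and they conclude with a lemma on the inequality $f'\le K-a(1-e^{-f})$. In the pure-jump case they also need a quantitative Bourgain--Brezis--Mironescu (BBM) formula.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Task & \citet{dupuis2025} & This paper\\
\midrule
Using the dynamics & exact R\'enyi flow, term by term & generator at a maximum point\\
Orders $\beta>2$ & lemma on Bregman divergences & Bernoulli's inequality\\
Bounds for all times & nonlinear differential inequality & evaluation at a maximum time\\
Pure-jump case & two lemmas on a spherical representation & Taylor's formula\\
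\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\subsection{Contributions}

Our proof never differentiates the divergence. It uses one scalar inequality twice, first to touch the divergence from below in time and then to locate a maximum in space. Table~\ref{tab:compare} lists what this replaces.
\begin{itemize}
\item We prove one estimate, Lemma~\ref{lem:max}, from which both the linear-in-time and the time-uniform multifractal bounds follow in a few lines (Theorem~\ref{thm:multi}).
\item We deduce the pure-jump bounds from the same lemma, with an explicit constant and a weaker hypothesis (Theorem~\ref{thm:jump}).
\item We improve the time-uniform multifractal bound from $\mathcal O(\beta^2/n^2)$ to $\mathcal O(\beta/n^2)$, where $\beta$ is the R\'enyi order (Corollary~\ref{cor:order}). \citet{dupuis2025} left this dependence for future work.
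\end{itemize}

Several ingredients are borrowed. The lower bound in time is the variational formula for $f$-divergences \citep{nguyen2010}, and testing at a touching point is the basic device of viscosity solutions \citep{crandall1992}. The scalar inequality is equivalent to the Bregman comparison of \citet{dupuis2025}; see also \citet{bogdan2023}. We keep the absorption of the drift by Young's inequality \citep{chourasia2021,dupuis2025}, and the application of the Poincar\'e inequality to the power $\beta/2$ of the density ratio \citep{vempala2019,dupuis2025}. All these steps are proved below.

\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:main} contains the proofs of both theorems, and Section~\ref{sec:order} treats the dependence on $\beta$. The appendix has two complements on the assumptions.

\paragraph{Notations.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\norm{\cdot}_\infty$ for the corresponding supremum over $\Rd$. The space $\cb$ consists of the bounded $\mathcal C^2$ functions on $\Rd$ with bounded gradient and Hessian. A density and the measure it defines share the same symbol.

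\section{Preliminaries}\label{sec:prelim}

\subsection{Background on differential privacy}

The R\'enyi divergence of order $\beta>1$ between two positive densities is
\[
\ren(p,p'):=\frac1{\beta-1}\log\int (p/p')^\beta\,p'\,\der x .
\]
We write $S\simeq S'$ for datasets that differ in one entry. An algorithm is $(\beta,\kappa)$-RDP if the divergence between its output laws on $S$ and $S'$ is at most $\kappa$ whenever $S\simeq S'$ \citep{mironov2017}.

\subsection{L\'evy processes and fractional Poincar\'e inequalities}

With the normalization $\E e^{i\langle\xi,L_1^\alpha\rangle}=e^{-\norm\xi^\alpha}$, the L\'evy measure of $L^\alpha$ is
\[
\nu(\der z)=C_{\alpha,d}\frac{\der z}{\norm z^{d+\alpha}},\qquad
C_{\alpha,d}:=\alpha2^{\alpha-1}\pi^{-d/2}\frac{\Gamma(\frac{\alpha+d}2)}{\Gamma(1-\frac\alpha2)} .
\]
Writing $b:=-\nabla\risk_S$, the generator of \eqref{eq:sde} acts on $f\in\cb$ by
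\[
\gen f(x)=\langle b,\nabla f\rangle(x)+\sigma_2^2\Delta f(x)
+\sigma_\alpha^\alpha\int\big(f(x+z)-f(x)-\langle\nabla f(x),z\rangle\mathbf 1_{\norm z\le1}\big)\,\nu(\der z).
\]
For a probability measure $\mu$, the gradient energy and the jump energy of $f$ are
\[
G_\mu(f):=\int\norm{\nabla f}^2\,\der\mu,\qquad
J_\mu(f):=\sigma_\alpha^\alpha\iint\big(f(x+z)-f(x)\big)^2\,\nu(\der z)\,\mu(\der x).
\]

\begin{definition}[Fractional Poincar\'e inequality]
The measure $\mu$ satisfies $\mathrm{FPI}(\gamma)$ if
$\Var_\mu(f)\le\gamma\big(J_\mu(f)+\sigma_2^2G_\mu(f)\big)$ for all $f\in\cb$.
\end{definition}

This is the $\alpha$-stable Poincar\'e inequality with constants $(\gamma\sigma_\alpha^\alpha,\gamma\sigma_2^2)$ of \citet{dupuis2025}, required here only on $\cb$.

\section{Differential Privacy of L\'evy-Driven SDEs}\label{sec:main}

\subsection{Setup and assumptions}

Fix $\beta\ge2$ and $S\simeq S'$. The loss is continuously differentiable in $w$, and the SDEs are understood to be well posed from every starting point. Let $W$ and $W'$ solve \eqref{eq:sde} for $S$ and $S'$, with the same initial law. We denote their drifts by $b,b'$, their generators by $\gen,\gen'$ and their densities by $p_t,p_t'$. Set
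\[
v_t:=p_t/p_t',\qquad F(t):=\int v_t^\beta\,p_t'\,\der x=e^{(\beta-1)\ren(p_t,p_t')},\qquad\text{so that } F(0)=1 .
\]

\begin{assumption}[Finite sensitivity]\label{ass:sens}
There is $\sens<\infty$ such that $\norm{\nabla\ell(\cdot,z)-\nabla\ell(\cdot,z')}_\infty\le\sens$ for all data points $z,z'$.
\end{assumption}

We only use the consequence $\norm{b-b'}_\infty\le\sens/n$. If $\sens$ is defined as an essential supremum over the data, this consequence and our results hold for almost every pair of datasets.

\begin{assumption}[Regularity conditions]\label{ass:reg}
For each $x$, the values $p_t(x)$ and $p_t'(x)$ are positive and continuous in $t\ge0$. Each $v_t$ lies in $\cb$, and $t\mapsto\norm{v_t}_\infty$ is locally bounded on $[0,\infty)$.
\end{assumption}

This is a part of Assumption 2 of \citet{dupuis2025}. It has two elementary consequences. First, $F$ is continuous, by Scheff\'e's lemma and dominated convergence. Second, $v_t^k\in\cb$ for every real $k\ge1$, because positivity and Taylor's formula give $\norm{\nabla v_t}^2\le2\norm{\nabla^2v_t}_\infty v_t$.

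Like \citet{dupuis2025}, we use the Fokker--Planck equations with no boundary term at infinity, that is,
\begin{equation}\label{eq:weak}
\frac{\der}{\der s}\int f\,p_s\,\der x=\int(\gen f)\,p_s\,\der x,\qquad
\frac{\der}{\der s}\int f\,p_s'\,\der x=\int(\gen' f)\,p_s'\,\der x .
\end{equation}
We need them only at $s=t>0$, for $f=v_t^{\beta-1}$ and $f=v_t^\beta$ respectively. These are the functions against which the original proof integrates by parts. For rapidly growing drifts, \eqref{eq:weak} is a tacit integrability condition. Appendix~\ref{app:growth} shows that it can be dropped when $\sigma_2>0$.

\subsection{A maximum principle}

For $r,q>0$, let $\Psi(r,q):=\beta rq^{\beta-1}-(\beta-1)q^\beta$. Multiplying Bernoulli's inequality $1+\frac\beta2(\frac rq-1)\le(\frac rq)^{\beta/2}$ by $2q^\beta$ and subtracting $q^\beta$ gives
\begin{equation}\label{eq:scalar}
\Psi(r,q)\le r^\beta-\big(r^{\beta/2}-q^{\beta/2}\big)^2,\qquad\text{while}\qquad\Psi(r,r)=r^\beta .
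\end{equation}

\begin{lemma}[Maximum principle]\label{lem:max}
Suppose that Assumptions~\ref{ass:sens} and~\ref{ass:reg} hold. Let $c\ge0$, and suppose that $s\mapsto e^{-cs}F(s)$ attains its maximum over $[0,T]$ at a time $t>0$. Then, with $u:=v_t^{\beta/2}$, $F:=F(t)$, $G:=G_{p_t'}(u)$ and $J:=J_{p_t'}(u)$,
\[
cF+J+\frac{4(\beta-1)}\beta\sigma_2^2\,G\le2(\beta-1)\frac{\sens}n\sqrt{FG}.
\]
\end{lemma}

\begin{proof}
\textbf{Maximum in time.} Freeze $v:=v_t$ and let
\[
H(s):=\int\Psi(v_s,v)\,p_s'\,\der x=\beta\int v^{\beta-1}p_s\,\der x-(\beta-1)\int v^\beta p_s'\,\der x .
\]
By \eqref{eq:scalar}, $H(s)\le F(s)$, with equality at $s=t$. Thus $e^{-cs}H(s)$ is also largest at $t$, and its derivative there is non-negative. By \eqref{eq:weak} and $p_t=vp_t'$, this reads
\begin{equation}\label{eq:touch}
cF\le\int\Lambda\,p_t'\,\der x,\qquad\Lambda:=\beta v\,\gen(v^{\beta-1})-(\beta-1)\,\gen'(v^\beta).
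\end{equation}

\textbf{Maximum in space.} Fix $x$ and let $g(y):=\Psi(v(x),v(y))$. Since $\gen-\gen'=\langle b-b',\nabla\rangle$ and $\beta v\nabla(v^{\beta-1})=2(\beta-1)u\nabla u$, we have
\[
\Lambda(x)=\gen'g(x)+2(\beta-1)\,u(x)\,\langle b-b',\nabla u\rangle(x).
\]
By \eqref{eq:scalar}, $g$ is largest at $x$, and more precisely
\[
g(x+z)-g(x)\le-\big(u(x+z)-u(x)\big)^2 .
\]
Moreover, $\nabla g(y)=\beta(\beta-1)\big(v(x)-v(y)\big)v(y)^{\beta-2}\nabla v(y)$, so that
\[
\nabla g(x)=0,\qquad
\Delta g(x)=-\beta(\beta-1)v(x)^{\beta-2}\norm{\nabla v(x)}^2=-\frac{4(\beta-1)}\beta\norm{\nabla u(x)}^2 .
\]
The definition of $\gen'$ now gives
\[
\Lambda(x)\le-\sigma_\alpha^\alpha\int\big(u(x+z)-u(x)\big)^2\nu(\der z)
-\frac{4(\beta-1)}\beta\sigma_2^2\norm{\nabla u(x)}^2
+2(\beta-1)\frac{\sens}n\,u(x)\norm{\nabla u(x)} .
\]
Insert this in \eqref{eq:touch} and apply the Cauchy--Schwarz inequality to the last term.
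\end{proof}

\subsection{Differential privacy of multifractal SDEs}

\begin{theorem}\label{thm:multi}
Let $\beta\ge2$ and $\sigma_2>0$, and suppose that Assumptions~\ref{ass:sens} and~\ref{ass:reg} hold. Then
\begin{equation}\label{eq:linear}
\ren(p_T,p_T')\le K_nT\quad\text{for all }T>0,\qquad\text{where } K_n:=\frac{\beta\sens^2}{2\sigma_2^2n^2}.
\end{equation}
If in addition $p_t'$ satisfies $\mathrm{FPI}(\gamma)$ for all $t>0$, and $\gamma(\beta-1)K_n<1$, then
\begin{equation}\label{eq:uniform}
\ren(p_T,p_T')\le-\log\big(1-\gamma(\beta-1)K_n\big)\quad\text{for all }T>0 .
\end{equation}
\end{theorem}

\begin{proof}
By Young's inequality, the right-hand side in Lemma~\ref{lem:max} is at most $\frac{2(\beta-1)}\beta\sigma_2^2G+(\beta-1)K_nF$. Since $2(\beta-1)/\beta\ge1$, at any maximizer $t>0$ of $e^{-cs}F(s)$ on $[0,T]$ we have
\begin{equation}\label{eq:energy}
cF+J+\sigma_2^2G\le(\beta-1)K_nF .
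\end{equation}

If $c>(\beta-1)K_n$, then \eqref{eq:energy} is impossible. The maximum is therefore attained at $0$, so $F(T)\le e^{cT}$. Letting $c$ decrease to $(\beta-1)K_n$ proves \eqref{eq:linear}.

Now take $c=0$. It suffices to bound the divergence at a maximizer $t$ of $F$ on $[0,T]$, and there is nothing to prove if $t=0$. If $t>0$, then $\mathrm{FPI}(\gamma)$ and \eqref{eq:energy} give
\begin{equation}\label{eq:var}
F-\Big(\int u\,p_t'\,\der x\Big)^2=\Var_{p_t'}(u)\le\gamma(\beta-1)K_nF .
\end{equation}
By Jensen's inequality under $p_t$,
\[
\Big(\int u\,p_t'\,\der x\Big)^2=\Big(\int v_t^{(\beta-2)/2}p_t\,\der x\Big)^2
\le\Big(\int v_t^{\beta-1}p_t\,\der x\Big)^{\frac{\beta-2}{\beta-1}}=Fe^{-\ren(p_t,p_t')} .
\]
Hence $1-e^{-\ren(p_t,p_t')}\le\gamma(\beta-1)K_n$, which proves \eqref{eq:uniform}.
\end{proof}

The multifractal theorem of \citet{dupuis2025} consists of \eqref{eq:linear} and of the bound $-\log(1-\gamma\beta K_n)$ under the condition $\gamma\beta K_n<1$. It follows from Theorem~\ref{thm:multi} because $\beta-1<\beta$.

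\subsection{Differential privacy of pure-jump SDEs}

When $\sigma_2=0$, the jump energy alone has to absorb the drift term. We use the following condition.

\begin{assumption}\label{ass:hess}
For the given $\beta\geq 2$ and $T>0$, there is $M\in(0,\infty)$ such that
\[
\norm{\nabla^2v_t^{\beta/2}}_\infty\le M\,\norm{\nabla v_t^{\beta/2}}_{L^2(p_t')}\qquad\text{for all }S\simeq S'\text{ and }t\in(0,T].
\]
\end{assumption}

Assumption 3 of \citet{dupuis2025} bounds the norm on the left from above and the norm on the right from below, uniformly in $S\simeq S'$ and $t\le T$. It therefore implies ours, with $M$ the ratio of the two bounds. The weakening matters, because a positive lower bound for all $t\le T$ is incompatible with $v_0\equiv1$. Assumption~\ref{ass:hess} lets both sides vanish together, and Appendix~\ref{app:example} verifies it in an example.

\begin{theorem}\label{thm:jump}
Let $\beta\ge2$, $\sigma_2=0$ and $\sigma:=\sigma_\alpha>0$, and suppose that Assumptions~\ref{ass:sens}, \ref{ass:reg} and~\ref{ass:hess} hold. Set
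\[
R:=\frac1{2M\sqrt d},\qquad
K_{\alpha,d}:=\frac{4(2-\alpha)d\,\Gamma(\frac d2)\Gamma(1-\frac\alpha2)}{\alpha2^\alpha R^{2-\alpha}\Gamma(\frac{d+\alpha}2)},\qquad
K_n:=\frac{K_{\alpha,d}(\beta-1)\sens^2}{\sigma^\alpha n^2}.
\]
Then $\ren(p_t,p_t')\le K_nt$ for all $t\in[0,T]$. If in addition $p_t'$ satisfies $\mathrm{FPI}(\gamma)$ for all $t\in(0,T]$, and $2\gamma(\beta-1)K_n<1$, then
\[
\ren(p_t,p_t')\le-\log\big(1-2\gamma(\beta-1)K_n\big)\quad\text{for all }t\in[0,T].
\]
\end{theorem}

\begin{proof}
In polar coordinates, $m:=\int_{\norm z\le R}\norm z^2\nu(\der z)=4d/K_{\alpha,d}$. Consider a maximizer as in Lemma~\ref{lem:max}, for any horizon at most $T$. For $\norm z\le R$, Taylor's formula and Assumption~\ref{ass:hess} give
\[
\big|u(x+z)-u(x)-\langle\nabla u(x),z\rangle\big|\le\tfrac12M\sqrt G\,\norm z^2\le\tfrac14\sqrt{G/d}\;\norm z .
\]
In $L^2(p_t'\otimes\nu|_{\{\norm z\le R\}})$, the linear term $\langle\nabla u(x),z\rangle$ has norm $\sqrt{mG/d}$ by rotational invariance, and the remainder has at most a quarter of this norm. By the triangle inequality,
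\[
J\ge\frac9{16}\,\sigma^\alpha\frac{mG}d\ge\frac{2\sigma^\alpha G}{K_{\alpha,d}} .
\]
By Young's inequality, the right-hand side in Lemma~\ref{lem:max} is at most $\sigma^\alpha G/K_{\alpha,d}+(\beta-1)K_nF$. Therefore
\[
cF+J/2\le(\beta-1)K_nF .
\]
This is \eqref{eq:energy} with the energy halved. The rest of the proof of Theorem~\ref{thm:multi} applies, with $2\gamma$ in place of $\gamma$ in \eqref{eq:var}.
\end{proof}

These are exactly the pure-jump bounds of \citet{dupuis2025}, where only the existence of $R$ is asserted. As there, $R$ may depend on $d$, $\beta$, $\alpha$ and $T$.

\section{Extension to a Linear Dependence on the Order}\label{sec:order}

The integral in \eqref{eq:var} is the analogue of $F$ at order $\beta/2$. We can therefore iterate instead of using Jensen's inequality, as is done to derive moment bounds from a Poincar\'e inequality \citep{aida1994}.

\begin{corollary}\label{cor:order}
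Under the hypotheses of \eqref{eq:uniform}, let $\theta_\beta:=\gamma\beta(\beta-1)\sens^2/(2\sigma_2^2n^2)<1$. Then, for all $T>0$,
\[
\ren(p_T,p_T')\le-\frac3{\beta-1}\log(1-\theta_\beta).
\]
In particular, $\ren(p_T,p_T')\le3\gamma\beta\sens^2/(\sigma_2^2n^2)$ whenever $\theta_\beta\le1/2$.
\end{corollary}

\begin{proof}
Write $F_\beta$ for $F$, and set $\Phi_\beta:=\max_{[0,T]}\log F_\beta$ and $\lambda_\beta:=-\log(1-\theta_\beta)$. We must show that $\Phi_\beta\le3\lambda_\beta$. For $2\le\beta\le4$, this follows from \eqref{eq:uniform}. For $\beta>4$, inequality \eqref{eq:var} gives $\Phi_\beta\le\lambda_\beta+2\Phi_{\beta/2}$, which also holds trivially if the maximum is attained at $0$. Since $\theta_{\beta/2}\le\theta_\beta/4$, convexity gives $\lambda_{\beta/2}\le\lambda_\beta/4$. By induction on $\lceil\log_2\beta\rceil$, we get $\Phi_\beta\le(1+\frac64)\lambda_\beta\le3\lambda_\beta$. The last claim uses $-\log(1-\theta)\le2\theta$ on $[0,1/2]$.
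\end{proof}

The bound is thus linear in $\beta$ up to orders proportional to $n$, as in truncated concentrated differential privacy \citep{bun2018}.

\section{Conclusion}

Both continuous-time RDP theorems for heavy-tailed SDEs follow from an estimate at a single time. At a maximum of the divergence, the energy of $v_t^{\beta/2}$ cannot exceed what the difference of the drifts supplies, and the Poincar\'e inequality converts this into a privacy bound.

\medskip
\noindent\textbf{Limitations \& future works.}
We have not revisited the discrete-time extension or the stability results of \citet{dupuis2025}. The regularity of the density ratio and the Poincar\'e inequality remain hypotheses. In the pure-jump case, the dependence on the dimension is explicit only up to the constant $M$, which it would be useful to estimate for general losses.

\appendix

\paragraph{Organization of the appendix.}
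Appendix~\ref{app:growth} dispenses with \eqref{eq:weak} in the multifractal case. Appendix~\ref{app:example} shows that the hypotheses of Theorem~\ref{thm:jump} can be met. The proofs above do not depend on either.

\section{Drifts of Arbitrary Growth}\label{app:growth}

Equation~\eqref{eq:weak} was used only to obtain \eqref{eq:touch}. When $\sigma_2>0$, we can derive \eqref{eq:touch} directly from the SDEs and Assumptions~\ref{ass:sens} and~\ref{ass:reg}. Theorem~\ref{thm:multi} and Corollary~\ref{cor:order} therefore need no condition at infinity.

Let $P_h,P_h'$ be the two Markov semigroups. We first check that
\begin{equation}\label{eq:pointwise}
\lim_{h\downarrow0}\frac{P_hf(x)-f(x)}h=\gen f(x)\qquad\text{for all }f\in\cb,\ x\in\Rd,
\end{equation}
and likewise for $P_h'$. For compactly supported $f$, this is It\^o's formula. For $f\ge0$, use $P_hf\ge P_h(\chi_kf)$, where $0\le\chi_k\le1$ is a smooth cutoff equal to $1$ on the ball of radius $k$ around $x$. Since $\gen(\chi_kf)(x)\to\gen f(x)$, the lower limit in \eqref{eq:pointwise} is at least $\gen f(x)$. Applying this to $\norm f_\infty\pm f$ proves \eqref{eq:pointwise}.

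Let $c$, $t$ and $v$ be as in the proof of Lemma~\ref{lem:max}. For $0<h<t$, set
\[
D_h:=\frac1h\Big(\beta v_{t-h}P_h(v^{\beta-1})-(\beta-1)P_h'(v^\beta)-v_{t-h}^\beta\Big).
\]
By the Markov property and the maximality of $t$,
\[
\int D_h\,p'_{t-h}\,\der x=\frac{F(t)-F(t-h)}h\ge\frac{1-e^{-ch}}hF(t).
\]
Since $v_{t-h}^\beta\ge\Psi(v_{t-h},v)$, the limit \eqref{eq:pointwise} gives $\limsup_{h\downarrow0}D_h\le\Lambda$ pointwise.

It remains to bound $D_h$ from above. Start $W'$ at $x$, let $\eta:=(b-b')/(\sigma_2\sqrt2)$, and set
\[
Z_h:=\exp\Big(\int_0^h\langle\eta(W_s'),\der B_s\rangle-\frac12\int_0^h\norm{\eta(W_s')}^2\der s\Big).
\]
As $\eta$ is bounded, $\E Z_h=1$ and $\E Z_h^\beta\le e^{\beta(\beta-1)\norm\eta_\infty^2h/2}$. By Girsanov's theorem \citep[Chapter III]{jacod2003}, under the measure with density $Z_h$, the process $B-\int_0^\cdot\eta(W_s')\der s$ is a Brownian motion on $[0,h]$ and $L^\alpha$ is an independent stable process with unchanged law. Under this measure $W'$ solves the SDE with drift $b$, so $P_hf(x)=\E[Z_hf(W_h')]$. By \eqref{eq:scalar},
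\[
hD_h(x)=\E\,\Psi\big(v_{t-h}(x)Z_h,\,v(W_h')\big)-v_{t-h}(x)^\beta\le v_{t-h}(x)^\beta\,(\E Z_h^\beta-1)\le Ch,
\]
with $C$ independent of $x$ and $h$. Fatou's lemma, applied to $(C-D_h)p'_{t-h}\ge0$, yields $\int(C-\Lambda)p_t'\,\der x\le C-cF(t)$. This is \eqref{eq:touch}.

\section{An Example for the Pure-Jump Case}\label{app:example}

Take $\sigma_2=0$ and $\ell(w,z)=\norm{w-z}^2/2$ with $\norm z\le1$, so that Assumption~\ref{ass:sens} holds with $\sens=2$. Start from the density $\rho$ of $\sigma\alpha^{-1/\alpha}L_1^\alpha$, which is invariant for the centered Ornstein--Uhlenbeck process. Then $p_t=\rho(\cdot-(1-e^{-t})\bar z)$, where $\bar z$ is the mean of $S$. Since $\rho$ has a first moment, It\^o's formula gives \eqref{eq:weak}. The law $\rho$ is infinitely divisible with L\'evy measure $\sigma^\alpha\nu/\alpha$, so its translates satisfy $\mathrm{FPI}(1/\alpha)$ \citep{wu2000}.

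We use the classical estimates $\rho(x)\asymp(1+\norm x)^{-d-\alpha}$ and $\norm{\nabla^k\rho(x)}\le C_k(1+\norm x)^{-d-\alpha-k}$ \citep{blumenthal1960,chen2016}. They show that the derivatives of $\phi:=\log\rho$ of orders one to three are bounded and vanish at infinity. After a translation, $p_t'=\rho$ and
\[
v_t^{\beta/2}=\exp\Big(\frac\beta2\big(\phi(\cdot-r\omega)-\phi\big)\Big)
\]
for some $r\in[0,2]$ and some unit vector $\omega$. Assumption~\ref{ass:reg} follows, and so do the bounds
\[
\norm{\nabla^2v_t^{\beta/2}}_\infty\le Cr,\qquad
\norm{\nabla v_t^{\beta/2}}_{L^2(\rho)}\ge\frac rC\,N(r,\omega),\qquad
N(r,\omega):=\Big\Vert\int_0^1\nabla^2\phi(\cdot-sr\omega)\,\omega\,\der s\Big\Vert_{L^2(\rho)},
\]
with $C$ independent of $(r,\omega)$. The function $N$ is continuous on a compact set. If it vanished somewhere, $\nabla\phi$ would be periodic in the direction $\omega$. As $\nabla\phi$ vanishes at infinity, $\rho$ would then be constant, which is impossible. Hence Assumption~\ref{ass:hess} holds with $M=C^2/\min N$, for all $n$ and $T$.

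\end{document}
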